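# Federated Averaging with Linearly Correlated Noise: Optimal Server Momentum and Factorization Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study federated averaging when the server combines client updates linearly and adds linearly correlated noise, as in deployed DP-FTRL systems. With several local steps the averaged update need not be a gradient, so analyses written for gradient descent do not apply. We determine the best rate at which a server can approach the method's fixed point on smooth convex losses with arbitrary heterogeneity. For $K$ local steps of size $1/L$, the optimal error after $T$ rounds is of order

$$T^{-1-2/(K+1)},$$

and we find the exact exponent for every smaller step size. A fractional form of momentum attains this rate, and no deterministic server beats it. Our upper bounds hold for every noise correlation and give matrix factorization objectives for federated learning. Without momentum, the objective is tight for every factorization up to logarithmic factors, for fixed $K$. With fractional momentum, the error at a fixed privacy level is polynomially smaller than for any factorization without momentum.

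## 1 Introduction

Matrix factorization mechanisms such as DP-FTRL [8, 13] obtain differential privacy (DP) by adding noise that is correlated across rounds. They are deployed in cross-device federated learning, where clients take several local steps and the server applies momentum [25]. The designer makes two offline choices: a workload matrix $\mathbf A$, which describes the server optimizer, and a factorization $\mathbf A=\mathbf B\mathbf C$, which describes the noise.

Koloskova et al. [15] asked which function of $\mathbf B$ governs optimization. They analyzed gradient descent without momentum and derived a new factorization objective. It helped on their centralized tasks, but not on their federated one. They left open both the analysis of momentum and the design of an objective for federated learning. They also observed that general workloads are poorly understood even without noise.

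These problems share an obstacle: the vector field of federated averaging (FedAvg) can rotate [4]. For a gradient field, momentum improves the rate from $T^{-1}$ to $T^{-2}$. For a general nonexpansive map, $T^{-1}$ is optimal [22]. We show that FedAvg lies strictly between these cases, and we locate it exactly. Our contributions are the following.

- We construct a workload with rate $O(T^{-\nu})$, where $\nu\in(1,2]$ is determined by the number and size of the local steps. It needs no bound on heterogeneity and no change to the clients.
- We prove a matching lower bound for all deterministic servers and all factorizations of all workloads. In particular, two local steps of constant size already rule out Nesterov's rate.
- We derive factorization objectives for FedAvg, with and without momentum, which existing solvers can minimize.

### 1.1 Related Work

**Correlated noise.** Choquette-Choo et al. [5] bound the stationary error of gradient descent with correlated noise by frequency-domain methods. Choquette-Choo, Ganesh and Thakurta [6] obtain nearly optimal private rates by combining acceleration with gradient differences. Gupta and Viswanadha [11] evaluate mechanisms with momentum in a fixed-curvature approximation. These analyses concern gradients rather than the results of local training.

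**Server momentum.** Momentum is widely used on top of FedAvg [9, 12, 18]. Acceleration has been proved for quadratic problems whose update is the gradient of a surrogate loss [3], and for identically distributed clients [14]. Other accelerated methods change what clients compute [19, 26]. Malinovsky et al. [17] treat local methods as fixed-point iterations. We know of no earlier determination of the optimal exponent for unmodified, heterogeneous clients.

**Operator methods.** Products of linear projections have their numerical range in a region with a corner at $1$ [2, 7]. For linear equations, the shape of the spectrum controls acceleration [1, 21], and corners produce fractional exponents in Markov-type inequalities [23]. Our lower bound builds on these ideas and on resisting oracles [20]. Our upper bound uses Zames–Falb multipliers [16, 27]. Its main new ingredient is that multipliers of small enough phase survive composition and averaging of *nonlinear* gradient steps. The permitted phase is exactly the one suggested by the linear case.

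## 2 Background

There are $n$ clients. Client $i$ holds losses $f_{i1},\dots,f_{iK}:\mathbb R^d\to\mathbb R$, one for each local minibatch. The losses may coincide, which gives full-batch local training. Given a model $x$, the client computes

$$x^{i,0}=x,\qquad x^{i,k}=x^{i,k-1}-\eta\nabla f_{ik}(x^{i,k-1}).$$

The server receives only the averaged update

$$F(x)=x-\frac1n\sum_{i=1}^n x^{i,K}.$$

Let $\mathbf X$ and $\mathbf G$ have rows $x_t$ and $F(x_t)$ for $0\le t\le T$, and let every row of $\mathbf X_0$ be $x_0$. A *workload* is a strictly lower triangular matrix $\mathbf A$. It defines the method $\mathbf X=\mathbf X_0-\mathbf A\mathbf G$. We absorb the server step size $\gamma$ into $\mathbf A$.

**Example 2.1 (Plain server).** Let $\mathbf S$ be the lower triangular all-ones matrix. Then $\mathbf A=\gamma(\mathbf S-\mathbf I)$ gives $x_{t+1}=x_t-\gamma F(x_t)$.

### 2.1 Factorizations and Privacy

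For an invertible lower triangular matrix $\mathbf C$, put $\mathbf B=\mathbf A\mathbf C^{-1}$. The noisy method is

$$\mathbf X=\mathbf X_0-\mathbf A\mathbf G-\mathbf B\mathbf Z.\tag{1}$$

Suppose that updates are bounded, each client participates once, and $\mathbf Z$ has independent $\mathcal N(0,\sigma^2/d)$ entries. The privacy guarantee then depends on $\mathbf C$ and $\sigma$ only through $\zeta=\sigma/\operatorname{sens}(\mathbf C)$, where $\operatorname{sens}(\mathbf C)$ is the largest column norm [8].

## 3 Problem Formulation

We keep two simplifications of [15]: updates are exact, and they are not clipped. We drop their restriction to a single gradient step and a single workload. Section 5 explains how to include sampling.

With heterogeneous clients, FedAvg approaches a zero $x^\star$ of $F$. This point need not minimize the average loss $f=\frac1{nK}\sum_{i,k}f_{ik}$, so we measure error relative to $x^\star$. Let $x_\star^{i,k}$ be the local iterates started from $x^\star$, and write $D_g(y,y')=g(y)-g(y')-\langle\nabla g(y'),y-y'\rangle$. Define

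$$\Delta(x)=\frac1{nK}\sum_{i,k}D_{f_{ik}}\big(x^{i,k-1},x_\star^{i,k-1}\big),\qquad \operatorname{gap}(x)=\frac{\langle F(x),x-x^\star\rangle}{\eta K}.$$

Under the assumptions below, $0\le\Delta\le\operatorname{gap}$ (Lemma B.1). We prove upper bounds on the gap and lower bounds on $\Delta$, so our results apply to both. We also treat the residual $\|F(x)\|$.

**Example 3.1 (One local step).** If $K=1$, then $\Delta(x)=f(x)-f^\star$.

**Example 3.2 (Shared minimizer).** If $x^\star$ minimizes every $f_{ik}$, then $\Delta(x)$ is the excess loss that clients record during local training. It also controls the global loss: $f(x)-f^\star\le(1+\eta KL)^2\Delta(x)$.

## 4 Deriving Optimal Convergence Rates

**Assumption 4.1 (Losses).** Each $f_{ik}$ is convex and $L$-smooth, and $h:=\eta L\in(0,1]$.

**Assumption 4.2 (Fixed point).** There is a point $x^\star$ with $F(x^\star)=0$ and $\|x_0-x^\star\|\le R$.

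**Assumption 4.3 (Noise).** The rows $z_t$ of $\mathbf Z$ are independent and centered, with $\mathbb E\|z_t\|^2\le\sigma^2$.

Throughout, $T\ge8$. Implied constants are universal unless stated otherwise.

### 4.1 The Exponent

Let $\mathbf Q$ be the $K\times K$ matrix with $1/h$ on the diagonal, ones below it and zeros above it. Define

$$\vartheta=\max_{0\ne v\in\mathbb C^K}|\arg(v^*\mathbf Qv)|,\qquad \mu=1-\frac{2\vartheta}{\pi},\qquad \nu=1+\mu.\tag{2}$$

The angle $\vartheta$ measures how much rotation local training can create.

**Proposition 4.4.** We have $\tan\vartheta\le(K-1)h$ and $\tan\vartheta=\Theta((K-1)h)$. Thus $\nu=2$ for $K=1$, and $1<\nu<2$ for $K\ge2$. If $h=1$, then

$$\nu=1+\frac2{K+1}.$$

We also use the two constants

$$\ell=\frac{2Kh}{2+(K-1)h},\qquad \delta=\min\Big\{\frac\mu2,\frac1{\log T}\Big\}.$$

They satisfy $\ell=\Theta(\min\{Kh,1\})$ and $1/\delta=O(\log T+Kh)$.

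### 4.2 Main Results and Proof Techniques

Let $w_t=\binom{t+4}{4}$, $\mathbf W=\operatorname{diag}(w_0,\dots,w_T)$ and $\mathbf E=\mathbf W^{-1}\mathbf S^{-1}\mathbf W$. Since $\mathbf I-\mathbf E$ is nilpotent, any function of $\mathbf E$ is a finite Taylor series at $1$. With $m=\mu-\delta$, the *fractional momentum* workload is

$$\mathbf A=\gamma\,(\mathbf I-\mathbf E^2)\,\mathbf E^{\delta-1}\big(\mathbf E^{m}+2T^{-m}\mathbf I\big)^{-1}.\tag{3}$$

This is a weighted and damped version of $\gamma\mathbf S^\nu$. The first factor makes it strictly lower triangular. To state its noise term, put

$$a=\nu-2\delta,\qquad \tau=(\gamma\ell)^{-1/a},\qquad \boldsymbol\Lambda=(\mathbf W/w_T)^{1/2}\,\mathbf E^{-1/2}(\mathbf I+\tau\mathbf E)^{-a/2}.\tag{4}$$

**Theorem 4.5 (Upper bound).** Under Assumptions 4.1–4.3, let $\gamma\le1/(8\ell)$. For every factorization of (3), the iterates (1) satisfy

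$$\frac{\sum_t w_t\,\mathbb E\operatorname{gap}(x_t)}{\sum_t w_t}\le\frac{1}{\eta K}\,O\!\left(\frac{R^2}{\gamma T^\nu}+\frac{\gamma T^{\nu}\sigma^2}{\delta\,T^2}\,\big\|\boldsymbol\Lambda\mathbf C^{-1}\big\|_F^2\right).$$

In particular, for $\sigma=0$ and $\gamma=1/(8\ell)$ the bound is

$$O\!\left(\frac{LR^2}{(1+Kh)\,T^\nu}\right).$$

A *deterministic server* evaluates $F$ without noise at $T$ adaptively chosen points and then outputs a point $\hat x$. It need not be linear.

**Theorem 4.6 (Lower bound).** For every $K$ and $h\in(0,1]$ there is $c>0$ with the following property. For every $T$, every sufficiently large dimension and every deterministic server, some instance satisfying Assumptions 4.1 and 4.2 has

$$\Delta(\hat x)\ge c\,LR^2\,T^{-\nu}\qquad\text{and}\qquad\|F(\hat x)\|\ge c\,R\,T^{-\nu}.$$

The instance can be taken to be of either of the following kinds:

1. three clients whose losses are quadratic and share a minimizer;
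2. six clients, each of which uses the same loss in all of its local steps.

For instances of the first kind, the bounds also hold in expectation for all iterates of every method (1) under Assumption 4.3.

**Corollary 4.7 (Residual).** Without noise, for $\varepsilon\le1/2$, a server can find $x$ with $\|F(x)\|\le\varepsilon\ell R$ in $O(\varepsilon^{-1/\nu}\log(1/\varepsilon))$ rounds. For fixed $K$ and $h$, this is optimal up to the logarithm.

For $\eta=1/L$, the optimal rates with one, two and three local steps are therefore $T^{-2}$, $T^{-5/3}$ and $T^{-3/2}$. Proposition 4.4 also shows that $\eta KL\le1/\log T$ suffices to recover the rate $T^{-2}$. The client step size need not decay polynomially in $T$.

**Idea of the proof.** Accelerated analyses compare losses at consecutive iterates, which amounts to applying the difference operator $\mathbf E$ to the trajectory. We apply a fractional difference $\mathbf E^m$ instead, separately to each local step. Convexity still gives a valid inequality. Summing these inequalities leaves a quadratic form in the unobserved local gradients, with matrix $\mathbf Q\otimes\mathbf E^m$. Its two factors have phases at most $\vartheta$ and $m\pi/2$, so the form is nonnegative when $m\le\mu$. The server can therefore sum its updates $1+\mu$ times. Appendices B and C contain the proofs.

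## 5 Finding Factorizations for Federated Learning

The same technique identifies the noise term of the plain server.

**Theorem 5.1 (Plain server).** Under Assumptions 4.1–4.3, let $\mathbf A=\gamma(\mathbf S-\mathbf I)$ with $\gamma\le1/(8\ell)$, and define

$$N(\mathbf B)=\frac{\ell\sigma^2}{\eta KT}\,\big\|(\mathbf I+\gamma\ell\,\mathbf S)^{-1/2}\mathbf B\big\|_F^2 .$$

For every $\mathbf B$,

$$\frac1{T+1}\sum_t\mathbb E\operatorname{gap}(x_t)\le\frac1\delta\,O\!\left(\frac{R^2\log T}{\gamma\eta KT}+N(\mathbf B)\right).$$

Conversely, suppose $\mathbb E\|z_t\|^2=\sigma^2$. For every $\mathbf B$ there is an instance with $x_0=x^\star$ on which

$$\frac1{T+1}\sum_t\mathbb E\Delta(x_t)=\Omega\big(N(\mathbf B)/\log^2T\big).$$

Even for $K=1$, this objective differs from that of [15]. Appendix A shows that a change is necessary. Both of our upper bounds lead to the following offline problem.

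**Problem 5.2.** Minimize $\|\boldsymbol\Lambda\mathbf C^{-1}\|_F^2$ subject to $\operatorname{sens}(\mathbf C)=1$. Here $\boldsymbol\Lambda=(\mathbf I+\gamma\ell\mathbf S)^{-1/2}(\mathbf S-\mathbf I)$ for the plain server, and $\boldsymbol\Lambda$ is given by (4) for fractional momentum.

This is the Frobenius-norm problem of [8] with workload $\boldsymbol\Lambda$, so the same solvers apply. One explicit choice, a weighted version of the square-root factorization [10], already beats every factorization of the plain workload.

**Corollary 5.3 (Fixed privacy level).** Fix $K$ and $h$, and let constants depend on them. Suppose $\mathbb E\|z_t\|^2=\sigma^2$ with $\sigma=\operatorname{sens}(\mathbf C)\zeta$, and $\rho:=\zeta/(\ell RT)\le1$. For $\mathbf C=\mathbf E^{-1/2}$ and a suitable $\gamma$, the bound of Theorem 4.5 is

$$\tilde O\!\left(LR^2\big(T^{-\nu}+\rho^{2\nu/(2\nu+1)}\big)\right),$$

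where $\tilde O$ hides powers of $\log T$. For the plain server with any $\gamma$ and any $\mathbf C$, the worst-case average of $\mathbb E\Delta(x_t)$ is $\Omega(LR^2\rho^{2/3})$.

**Sampling.** Our main estimate, Proposition B.4, holds for each noise sequence separately. To allow random cohorts or minibatches, regard each possible sequence of local losses as a client, so that $F$ is the expected update. The sampling errors are then martingale differences. They add a second copy of the noise term, with $\mathbf C=\mathbf I$ and with $\sigma^2$ replaced by a bound on their variance.

## 6 Conclusion

Local training leaves the server a precise fraction of Nesterov's acceleration. We computed this fraction, constructed a workload that attains it, and bounded the effect of every linear noise correlation on that workload.

Several questions remain. The noise term is shown to be tight for the plain server only, and we do not claim that the privacy exponent in Corollary 5.3 is optimal. The constant in Theorem 4.6 depends on $K$ and $h$. Our analysis does not cover clipping, and it does not remove the bias of the FedAvg fixed point.

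## A Why a Single Time Scale Is Not Enough

The convex bound of [15, Theorem 4.7] involves one final row of $\mathbf B$ and differences of rows at most $\tilde\Theta(1/(\gamma L))$ apart. As stated, it cannot hold for every $\mathbf B$.

In their notation, take $\gamma L$ constant, $x_0=x^\star$ and rows $b_t=\sin(\pi t/T)e_1$. An arbitrarily small perturbation makes $\mathbf B$ invertible. Their bound is then $\tilde O(\gamma\sigma^2/T^2)$. For $f(x)=\|x\|^2/(2\gamma T)$, however,

$$\big(\mathbf I+(\mathbf S-\mathbf I)/T\big)\mathbf X=-\gamma\mathbf B\mathbf Z.$$

The matrix on the left has norm at most $2$. Hence $\mathbb E\|\mathbf X\|_F^2=\Omega(\gamma^2\sigma^2T)$, and the average error is $\Omega(\gamma\sigma^2/T)$. This example does not affect their non-convex theorem or their rates for PGD and Anti-PGD.

## B Proofs of the Upper Bounds

### B.1 Useful Inequalities

For $v\in\mathbb C^K$, direct expansion and Cauchy–Schwarz give

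$$\operatorname{Re}v^*\mathbf Qv=\Big(\frac1h-\frac12\Big)\|v\|^2+\frac12\Big|\sum_kv_k\Big|^2\ge\frac1\ell\Big|\sum_kv_k\Big|^2.\tag{5}$$

**Proof of Proposition 4.4.** The real part in (5) is at least $\|v\|^2/(2h)$. The imaginary part has modulus at most $\sum_{j<k}|v_j||v_k|\le(K-1)\|v\|^2/2$. So $\tan\vartheta\le(K-1)h$.

For the reverse estimate with $K=2$, take $v=(1,\mathrm i)$, which gives $v^*\mathbf Qv=2/h-\mathrm i$. For $K\ge3$, take $v_k=e^{2\pi\mathrm ik/K}$, which gives $K\big(\frac1h-\frac12-\frac{\mathrm i}2\cot\frac\pi K\big)$.

If $h=1$, then $\mathbf Q^{-1}=\mathbf I-\mathbf J$, where $\mathbf J$ is the lower shift. With $b=\mathbf Qv$ we have $v^*\mathbf Qv=b^*(\mathbf I-\mathbf J^\top)b$. The numerical range of $\mathbf J^\top$ is invariant under rotations. It is therefore a disc centered at $0$, of radius $\lambda_{\max}(\mathbf J+\mathbf J^\top)/2=\cos\frac\pi{K+1}$. Hence $\vartheta=\frac\pi2-\frac\pi{K+1}$. ∎

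Let $\alpha_0=\mu\pi/2=\pi/2-\vartheta$ and $|\alpha|\le\alpha_0$. By (2), (5) and concavity of the sine,

$$\operatorname{Re}\big(e^{\mathrm i\alpha}v^*\mathbf Qv\big)\ge\frac{\sin(\alpha_0-|\alpha|)}{\sin\alpha_0}\operatorname{Re}v^*\mathbf Qv\ge\Big(1-\frac{|\alpha|}{\alpha_0}\Big)\frac1\ell\Big|\sum_kv_k\Big|^2.\tag{6}$$

Every convex $L$-smooth function $g$ satisfies

$$D_g(y,y')\ge\frac1{2L}\|\nabla g(y)-\nabla g(y')\|^2.\tag{7}$$

For a model $x$, put $u=x-x^\star$ and define

$$g^{ik}=\eta\nabla f_{ik}(x^{i,k-1})-\eta\nabla f_{ik}(x_\star^{i,k-1}),\qquad e^{ik}=\eta D_{f_{ik}}(x^{i,k-1},x_\star^{i,k-1}),$$

$$y^{ik}=u-\sum_jQ_{kj}g^{ij},\qquad \bar e^{ik}=e^{ik}-\frac{\|g^{ik}\|^2}{2h}.$$

Then $F(x)=\frac1n\sum_{i,k}g^{ik}$ and $x^{i,k-1}-x_\star^{i,k-1}=y^{ik}+g^{ik}/h$. Fix $i$ and $k$, and use primes for a second model $x'$. Expanding (7) gives

$$\langle g,y-y'\rangle\ge\bar e-\bar e',\qquad \langle g,y\rangle\ge\bar e\ge0.\tag{8}$$

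The last two inequalities are the first one with either model equal to $x^\star$.

**Lemma B.1.** We have $\operatorname{gap}(x)\ge\Delta(x)$ and $\langle F(x),u\rangle\ge\|F(x)\|^2/\ell$. For quadratic losses, $\operatorname{gap}(x)\le(2+Kh)\Delta(x)$.

*Proof.* By the definition of $y^{ik}$,

$$\langle F(x),u\rangle=\frac1n\sum_i\Big[\sum_k\langle g^{ik},y^{ik}\rangle+\sum_{k,j}Q_{kj}\langle g^{ik},g^{ij}\rangle\Big].$$

The first two claims follow from (5), (8), the inequality $\frac1h-\frac12\ge\frac1{2h}$, and Jensen's inequality. For quadratics the bracket equals $2\sum_ke^{ik}+\sum_{j<k}\langle g^{ik},g^{ij}\rangle$. The last claim follows because $\|g^{ik}\|^2\le2he^{ik}$. ∎

In Example 3.2, the function $\sqrt{\eta(f_{ik}-f_{ik}(x^\star))}$ is $\sqrt{h/2}$-Lipschitz by (7). Also $\|x-x^{i,k-1}\|\le\sum_j\sqrt{2he^{ij}}$. Its value at $x$ is thus at most $\sqrt{e^{ik}}+h\sum_j\sqrt{e^{ij}}$, and Minkowski's inequality gives the bound stated there.

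**Scalar clients.** Suppose all losses of a client equal $\frac{L'}2\|x-x^\star\|^2$, with $0\le L'\le L$. For this client alone, summing a geometric series gives

$$F(x)=\lambda u,\qquad\lambda=1-(1-\eta L')^K,\qquad\eta K\Delta(x)\ge\lambda\|u\|^2/4.\tag{9}$$

Every $\lambda\in[0,\ell/2]$ occurs, since $1-(1-h)^K\ge Kh/(1+Kh)\ge\ell/2$.

### B.2 A Bound for General Workloads

In this subsection, $0<w_0\le\dots\le w_T$ are arbitrary weights and $\mathbf E=\mathbf W^{-1}\mathbf S^{-1}\mathbf W$. Let $\langle\mathbf X,\mathbf Y\rangle_w=\sum_tw_t\langle x_t,y_t\rangle$.

The matrix $\mathbf P=\mathbf I-\mathbf E$ acts by $(\mathbf P\mathbf Y)_t=(w_{t-1}/w_t)y_{t-1}$. Its norm for this inner product is $r=\max_t\sqrt{w_{t-1}/w_t}\le1$. Call a function *admissible* if it is analytic on $\mathbb D_r=\{s:|s-1|<r\}$ and real for real $s$.

Let $\mathbf U$, $\mathbf G^{ik}$ and $\mathbf Y^{ik}$ collect the vectors $u$, $g^{ik}$ and $y^{ik}$ along $x_0,\dots,x_T$.

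**Lemma B.2.** For $0\le m\le1$ and any sequence of models,

$$\langle\mathbf G,\mathbf E^m\mathbf U\rangle_w\ge\frac1n\sum_i\sum_{k,j}Q_{kj}\langle\mathbf G^{ik},\mathbf E^m\mathbf G^{ij}\rangle_w.$$

*Proof.* Fix $i$, $k$ and an integer $q\ge1$, and set $w_t=0$ for $t<0$. By (8),

$$w_{t-q}\langle g_t,y_t-y_{t-q}\rangle+(w_t-w_{t-q})\langle g_t,y_t\rangle\ge w_t\bar e_t-w_{t-q}\bar e_{t-q}.$$

Summing over $t$ gives $\langle\mathbf G^{ik},(\mathbf I-\mathbf P^q)\mathbf Y^{ik}\rangle_w\ge0$.

The binomial series gives $\mathbf E^m=\mathbf I-\sum_qc_q\mathbf P^q$ with $c_q\ge0$ and $\sum_qc_q\le1$. So $\mathbf E^m$ is a nonnegative combination of $\mathbf I$ and the matrices $\mathbf I-\mathbf P^q$. It follows that $\langle\mathbf G^{ik},\mathbf E^m\mathbf Y^{ik}\rangle_w\ge0$. Substitute the definition of $\mathbf Y^{ik}$, sum over $k$, and average over $i$. ∎

The next lemma is a standard form of von Neumann's inequality.

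**Lemma B.3.** Let the functions $\Phi_{jk}$ be admissible. Suppose $\operatorname{Re}\sum_{j,k}\Phi_{jk}(s)\bar v_jv_k\ge0$ for all $s\in\mathbb D_r$ and all complex $v_j$. Then $\sum_{j,k}\langle\mathbf V_j,\Phi_{jk}(\mathbf E)\mathbf V_k\rangle_w\ge0$ for all real $\mathbf V_j$. In particular, if $\chi$ is admissible and $|\chi|\le1$, then $\chi(\mathbf E)$ has norm at most $1$.

*Proof.* Let $\mathbf R=e^{-\mathrm i\omega}\mathbf P/r$, which is a nilpotent contraction. Taking adjoints in the weighted inner product,

$$\mathbf K_\omega:=(\mathbf I-\mathbf R)^{-1}+(\mathbf I-\mathbf R^*)^{-1}-\mathbf I=(\mathbf I-\mathbf R^*)^{-1}(\mathbf I-\mathbf R^*\mathbf R)(\mathbf I-\mathbf R)^{-1}\succeq0.$$

For $0<\beta<1$, comparing Fourier coefficients gives

$$\Phi(\mathbf I-\beta\mathbf P)=\frac1{2\pi}\int_0^{2\pi}\Phi(1-\beta re^{\mathrm i\omega})\otimes\mathbf K_\omega\,d\omega.$$

The integrand has positive semidefinite Hermitian part. Let $\beta\to1$. For the last claim, use the form $|v_1|^2+|v_2|^2-2\chi\bar v_1v_2$ with $\mathbf V_1=\chi(\mathbf E)\mathbf V_2$. ∎

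**Proposition B.4.** Let $\mathbf A=\phi(\mathbf E)$, with $\phi$ admissible and $\phi(1)=0$. Choose $0\le m\le\mu$ and $\kappa>0$. Put $\theta(s)=\frac2\pi|\arg s|$ and

$$M(s)=s^m+2\kappa,\qquad H(s)=\operatorname{Re}\big(M(s)\phi(s)\big)+\frac1\ell\Big[\kappa+|s|^m\Big(1-\frac{m\,\theta(s)}\mu\Big)\Big].$$

Let $\psi_1,\psi_2$ be admissible and zero-free, with $|M|^2\le H|\psi_j|^2$ on $\mathbb D_r$. Then, for every realization of the noise,

$$\kappa\,\eta K\sum_tw_t\operatorname{gap}(x_t)\le\frac{R^2}2\|\psi_1(\mathbf E)\mathbf 1\|_w^2+\frac12\|\psi_2(\mathbf E)\mathbf B\mathbf Z\|_w^2.$$

*Proof.* Put $\mathbf V_1=\psi_1(\mathbf E)\mathbf 1(x_0-x^\star)^\top$ and $\mathbf V_2=-\psi_2(\mathbf E)\mathbf B\mathbf Z$. By (1),

$$M(\mathbf E)\mathbf U=\sum_{q=1}^2(M/\psi_q)(\mathbf E)\mathbf V_q-(M\phi)(\mathbf E)\mathbf G.$$

Take the inner product with $\mathbf G$. The left side becomes $\langle\mathbf G,\mathbf E^m\mathbf U\rangle_w+2\kappa\langle\mathbf G,\mathbf U\rangle_w$. Apply Lemma B.2 to the first term and Lemma B.1 to half of the second:

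$$\begin{aligned}\kappa\langle\mathbf G,\mathbf U\rangle_w\le{}&\sum_q\langle\mathbf G,(M/\psi_q)(\mathbf E)\mathbf V_q\rangle_w-\langle\mathbf G,(M\phi+\kappa/\ell)(\mathbf E)\mathbf G\rangle_w\\&-\frac1n\sum_{i,k,j}Q_{kj}\langle\mathbf G^{ik},\mathbf E^m\mathbf G^{ij}\rangle_w.\end{aligned}$$

By Lemma B.3, it suffices to bound the scalar version of the right side. Replace $\mathbf E$ by $s$, the matrices $\mathbf G^{ik},\mathbf V_q$ by complex numbers $g^{ik},v_q$, and $\mathbf G$ by $g=\frac1n\sum_{i,k}g^{ik}$. Apply (6) with $\alpha=m\arg s$, and then Jensen's inequality over clients. The real part is at most

$$\sqrt H\,|g|\,(|v_1|+|v_2|)-H|g|^2\le\tfrac12|v_1|^2+\tfrac12|v_2|^2.\qquad∎$$

We will also use the following bound, which holds for $\operatorname{Re}s>0$ by monotonicity of the cosine:

$$\operatorname{Re}s^{\delta-1}\ge|s|^{\delta-1}\max\{\delta,\ \operatorname{Re}s/|s|\}.\tag{10}$$

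### B.3 Proof of Theorem 4.5

Take $w_t=\binom{t+4}4$, $m=\mu-\delta$, $\kappa=T^{-m}$ and $\phi=\gamma(1-s^2)s^{\delta-1}/M$. Note that $a=1+m-\delta\in[1,2)$ and $T^\delta\le e$.

Here $r^2=T/(T+4)$, so $\operatorname{Re}s\ge1-r\ge1/T$ on $\mathbb D_r$. Consequently $|s|^m\le|M|\le3|s|^m$.

**Bounding $H$.** We have $M\phi=\gamma(s^{\delta-1}-s^{1+\delta})$. Since $|s|<2$ and $\gamma\le1/(8\ell)$,

$$\gamma\operatorname{Re}s^{1+\delta}\le\gamma|s|^{1+\delta}\cos(\pi\theta/2)\le\pi\gamma|s|^m(1-\theta)\le\frac{|s|^m(1-\theta)}{2\ell}.$$

Also $1-m\theta/\mu\ge\max\{1-\theta,\delta\}$. Therefore

$$H\ge\gamma\operatorname{Re}s^{\delta-1}+\frac{\delta|s|^m}{2\ell}.$$

Use the two alternatives in (10), together with $\gamma\ell+|s|^a\ge\frac12\gamma\ell|1+\tau s|^a$. This gives

$$\frac{|M|^2}H\le\frac{18T}\gamma|s|^{2a},\qquad\frac{|M|^2}H\le\frac{18\ell}\delta\,\frac{|s|^{2a-1+\delta}}{\gamma\ell+|s|^a}\le\frac{72}{\gamma\delta}\,\frac{|s|^{2a-1}}{|1+\tau s|^a}.$$

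So Proposition B.4 applies with

$$\psi_1=(18T/\gamma)^{1/2}s^a,\qquad\psi_2=\big(72/(\gamma\delta)\big)^{1/2}s^{a-1/2}(1+\tau s)^{-a/2}.$$

**The initial term.** The weights have generating function $(1-z)^{-5}$. Hence $(\mathbf S^{-a}w)_t=\binom{t+4-a}t=O((t+1)^{4-a})$, and

$$\|\mathbf E^a\mathbf 1\|_w^2=\sum_t\frac{(\mathbf S^{-a}w)_t^2}{w_t}=O(T^{5-2a}).$$

The initial term is thus $O(R^2T^{6-2a}/\gamma)$.

**The noise term.** On $\mathbb D_r$ we have $|\psi_2\phi|\le O(\sqrt{\gamma/\delta})\,|s|^{-1/2}|1+\tau s|^{-a/2}$. Since $\mathbf B=\phi(\mathbf E)\mathbf C^{-1}$, Lemma B.3 and Assumption 4.3 give

$$\mathbb E\|\psi_2(\mathbf E)\mathbf B\mathbf Z\|_w^2\le O(\gamma/\delta)\,w_T\,\sigma^2\|\boldsymbol\Lambda\mathbf C^{-1}\|_F^2.$$

Finally, divide by $\kappa\sum_tw_t=\Theta(T^{6-a})$, and use $w_T=\Theta(T^4)$ and $T^a=\Theta(T^\nu)$. ∎

### B.4 Proof of the Upper Bound in Theorem 5.1

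Take $w_t=1$, so that $\mathbf E=\mathbf S^{-1}$. Let $\phi=\gamma(1/s-1)$, $m=\delta$ and $\kappa=1$. Then $|M|\le4$, and (10) gives $\operatorname{Re}(M\phi)\ge\gamma\delta|s|^{\delta-1}-4\gamma$. Hence

$$H\ge\gamma\delta|s|^{\delta-1}+\frac1{2\ell}\ge\frac\delta{4\ell}|s|^{\delta-1}|s+\gamma\ell|.$$

Proposition B.4 applies with

$$\psi_1=4(\gamma\delta)^{-1/2}s^{(1-\delta)/2},\qquad\psi_2=8(\ell/\delta)^{1/2}s^{-\delta/2}(1+\gamma\ell/s)^{-1/2}.$$

The row and column sums of the nonnegative matrix $\mathbf S^{\delta/2}$ are at most $\binom{T+\delta/2}T=O(1)$, so its norm is $O(1)$. The vector $\mathbf S^{-1/2}\mathbf 1$ lists the coefficients of $(1-z)^{-1/2}$ and has squared norm $O(\log T)$. Taking expectations proves the bound. ∎

### B.5 Proof of Corollary 4.7

Put $\lambda=\varepsilon\ell/4$ and $F'(x)=\frac12\big(F(x)+\lambda(x-x_0)\big)$. By (9), this is the FedAvg update after adding $n$ scalar clients centered at $x_0$. The server can compute it from $F$.

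Each local step is nonexpansive, so $F$ is monotone. Thus $F'$ is $\lambda/2$-strongly monotone and has a unique zero $x'$. From $\langle F(x'),x'-x^\star\rangle\ge0$ we get $\|x'-x_0\|\le R$.

Apply Theorem 4.5 to $F'$. By strong monotonicity and Jensen's inequality, the weighted average of $O(\varepsilon^{-1/\nu})$ iterates is at most half as far from $x'$ as the starting point. After $O(\log(1/\varepsilon))$ restarts, $\|x-x'\|\le\varepsilon R/4$. Lemma B.1 gives $\|F'(x)\|\le\ell\|x-x'\|$, and so

$$\|F(x)\|\le2\ell\|x-x'\|+\lambda\|x-x_0\|\le\varepsilon\ell R.$$

Optimality follows from Theorem 4.6. ∎

## C Lower Bounds

Sections C.1–C.3 prove Theorem 4.6. Constants there may depend on $K$ and $h$, and we take $x_0=0$.

### C.1 Rotations Created by Local Steps

Identify $\mathbb C^2$ with $\mathbb R^4$. Call $\lambda\in\mathbb C$ *realizable* if some three clients, with convex $L$-smooth quadratic losses minimized at $0$, have $F(y,0)=(\lambda y,0)$ for all $y\in\mathbb C$.

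**Lemma C.1.** Let $\Psi(z)=-c_0(1-z)^\nu/z$. For small enough $c_0>0$, every point of the curve $\Gamma=\{\Psi(z):|z|=1\}$ is realizable and lies in the sector $|\arg\lambda|\le\vartheta$.

*Proof.* The curve is symmetric under conjugation. For $0\le\omega\le\pi$,

$$\Psi(e^{\mathrm i\omega})=c_0\big(2\sin(\omega/2)\big)^\nu e^{\mathrm i\vartheta(1-\omega/\pi)}.\tag{11}$$

If $K=1$ this is real, and scalar clients suffice.

For $K\ge2$, choose $v$ with $v^*\mathbf Qv=e^{-\mathrm i\vartheta}$, and put $b=\mathbf Qv$. Let $\Pi_k$ be the orthogonal projection onto the complex line through $(\epsilon\bar b_k,1)$. Consider the client with losses $\frac L2\|\Pi_kx\|^2$, started at $(1,0)$. We have $h(b_k-\sum_{j<k}v_j)=v_k$. By induction on $k$, its $k$th step therefore subtracts

$$\big(\epsilon v_k+O(\epsilon^3)\big)\,(\epsilon\bar b_k,1).$$

The first coordinate of its update is thus

$$\lambda(\epsilon)=\epsilon^2b^*v+O(\epsilon^4)=\epsilon^2e^{\mathrm i\vartheta}+O(\epsilon^4).$$

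Replacing $\epsilon$ by $-\epsilon$ preserves this coordinate and negates the second one. Average these two clients with one scalar client. This realizes $\frac23\lambda(\epsilon)+\frac13\lambda_0$ for every $\lambda_0\in[0,\ell/2]$.

Given a target $\lambda$ with $\operatorname{Im}\lambda\ge0$, choose $\epsilon$ to match its imaginary part and then $\lambda_0$ to match its real part. For suitable constants $c_1,c_2>0$, this is possible whenever

$$|\lambda|\le c_1,\qquad\operatorname{Re}\lambda-\cot\vartheta\operatorname{Im}\lambda\ge c_2|\lambda|^2.$$

At the point (11), the left side of the second condition is $|\lambda|\sin(\vartheta\omega/\pi)/\sin\vartheta\ge|\lambda|\omega/\pi$, while $|\lambda|\le c_0\pi\omega$. Both conditions hold for small $c_0$. Conjugating the construction covers the other half of $\Gamma$. ∎

### C.2 A Polynomial Inequality

**Lemma C.2.** If $p$ has degree at most $T$ and $p(0)=1$, then

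$$\max_{\lambda\in\Gamma}|\lambda|\,|p(\lambda)|^j\ge\tfrac14c_0(2T+1)^{-\nu}\qquad(j=1,2).$$

*Proof.* Reflect each root with negative real part across the imaginary axis, keeping $p(0)=1$. This does not increase $|p|$ on $\Gamma$. Afterwards $|p|\ge1$ on the negative real axis.

Let $q(\lambda)=\lambda p(\lambda)^j$ and $N=2T+1$. The function $z^Nq(\Psi(z))$ is analytic in the unit disc and continuous on its closure. At $z=1-1/N$ we have $z^N\ge1/4$ and $\Psi(z)\le-c_0N^{-\nu}$. The maximum principle gives the claim. ∎

The functions $|\lambda||p(\lambda)|^2$ and $|\lambda p(\lambda)|^2$ are convex in $p$. Apply Sion's minimax theorem to each, and average the two resulting measures. This yields a probability measure $\xi$ on $\Gamma$ such that, for all these polynomials,

$$\int|\lambda||p|^2\,d\xi\ge c_3T^{-\nu},\qquad\int|\lambda p|^2\,d\xi\ge c_3T^{-2\nu}.\tag{12}$$

Only finitely many moments are involved. By Carathéodory's theorem, we may take $\xi$ to have finitely many atoms $\lambda_j$, with masses $\xi_j$.

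### C.3 Proof of Theorem 4.6

**The quadratic instance.** Take the direct sum of instances realizing the $\lambda_j$, on a real space $V$. Translate all losses so that their common minimizer $x^\star$ has $j$th block $(R\sqrt{\xi_j},0)$. Then $F(x)=\mathcal F(x-x^\star)$ for a linear map $\mathcal F$. Put

$$\mathcal K_t=\operatorname{span}\{\mathcal Fx^\star,\dots,\mathcal F^tx^\star\},\qquad\mathcal K_0=\{0\}.$$

We have $F(\mathcal K_t)\subset\mathcal K_{t+1}$. Each $x\in\mathcal K_T$ satisfies $x-x^\star=-p(\mathcal F)x^\star$ for some $p$ as in Lemma C.2. Hence

$$\langle F(x),x-x^\star\rangle=R^2\int\operatorname{Re}\lambda\,|p|^2\,d\xi,\qquad\|F(x)\|^2=R^2\int|\lambda p|^2\,d\xi.$$

On $\Gamma$ we have $\operatorname{Re}\lambda\ge|\lambda|\cos\vartheta$. So (12) and Lemma B.1 prove both lower bounds for every $x\in\mathcal K_T$.

For a method (1), linearity gives $\mathbb Ex_t\in\mathcal K_t$. Both $\Delta$ and $\|F\|$ are convex on this instance, so Jensen's inequality gives the bounds in expectation.

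**Arbitrary deterministic servers.** Let $d\ge\dim V+T+2$. For an isometry $O:V\to\mathbb R^d$, the losses $f_{ik}(O^\top x)$ have update $OF(O^\top x)$. Denote the queries by $q_0,\dots,q_{T-1}$ and the output by $q_T$.

We construct $O$ as the server runs. When $q_t$ is chosen, $O$ has been fixed only on $\mathcal K_t$. From then on, we require the image of $\mathcal K_t^\perp$ to be orthogonal to $q_t$. The dimension leaves room for this. It follows that $O^\top q_t\in\mathcal K_t$, so answering the query requires fixing $O$ only on $\mathcal K_{t+1}$. In the end $O^\top q_T\in\mathcal K_T$, which proves the theorem for the first kind of instance.

**One loss per client.** We use the interpolation theorem of [24]: a finite set of (point, gradient, value) triples comes from a convex $L$-smooth function if and only if every ordered pair satisfies (7).

Choose a unit vector $e$ orthogonal to $OV$ and to $q_0,\dots,q_T$. Replace client $i$ by two clients, with losses

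$$f_{ik}(O^\top x)+\frac L4\big(\langle e,x\rangle\mp\beta\big)^2.$$

Started from any $q_t$ or from $Ox^\star$, the $e$-coordinate after $k$ steps is $\pm\beta(1-(1-h/2)^k)$. These contributions cancel in the average, so $F$ and $\Delta$ are unchanged at those points.

For each new client, collect the triples used in its local steps from these finitely many starting points. Two triples with the same $k$ satisfy (7), since they come from the same loss. For different $k$, the $e$-coordinate contributes a slack of $L/8$ times its squared difference. This slack grows as $\beta^2$, while the other terms do not depend on $\beta$. For large $\beta$, a single convex $L$-smooth loss therefore interpolates all of the client's triples.

Use this loss in every local step. The server's transcript, the fixed point and the two errors at $q_T$ are all unchanged. ∎

### C.4 Proof of the Lower Bound in Theorem 5.1

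Put $\beta=\gamma\ell$, and use one scalar client (9) with $x_0=x^\star$. Then

$$\mathbf U=-(1-\gamma\lambda)^{-1}(\mathbf I+\alpha\mathbf S)^{-1}\mathbf B\mathbf Z,\qquad\alpha=\frac{\gamma\lambda}{1-\gamma\lambda}.$$

Every $\alpha\in[0,\beta/2]$ occurs. So some scalar client has average error at least

$$\frac{\sigma^2J^2}{4\gamma\eta K(T+1)},\qquad J^2=\max_{0\le\alpha\le\beta/2}\alpha\,\|(\mathbf I+\alpha\mathbf S)^{-1}\mathbf B\|_F^2.$$

For $\alpha\in[0,\beta]$, let $\bar\alpha$ be the nearest point of $[\beta/(2T),\beta/2]$. Since $\mathbf S+\mathbf S^\top\succeq0$, the matrix $(\mathbf I+\alpha\mathbf S)^{-1}$ is a contraction. It follows that $(\mathbf I+\alpha\mathbf S)^{-1}(\mathbf I+\bar\alpha\mathbf S)$ has norm at most $2$. Indeed, if $\alpha<\bar\alpha$ then $\|\bar\alpha\mathbf S\|\le1$. Otherwise the product is a convex combination of $\mathbf I$ and $(\mathbf I+\alpha\mathbf S)^{-1}$. Therefore

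$$\|(\mathbf I+\alpha\mathbf S)^{-1}\mathbf B\|_F\le2J/\sqrt{\bar\alpha}.$$

Insert this into the arcsine integral

$$(\mathbf I+\beta\mathbf S)^{-1/2}=\frac1\pi\int_0^\beta\frac{(\mathbf I+\alpha\mathbf S)^{-1}}{\sqrt{\alpha(\beta-\alpha)}}\,d\alpha.$$

We obtain $\|(\mathbf I+\beta\mathbf S)^{-1/2}\mathbf B\|_F=O(J\log T/\sqrt\beta)$, which is the claim. ∎

## D Proof of Corollary 5.3

**Fractional momentum.** Conjugation by $\mathbf W$ multiplies each lower triangular entry by a ratio $w_j/w_t\le1$. For $\mathbf C=\mathbf E^{-1/2}$, this gives $\operatorname{sens}^2(\mathbf C)\le\operatorname{sens}^2(\mathbf S^{1/2})=O(\log T)$. The same observation, Parseval's identity and $a\ge1$ give

$$\|\boldsymbol\Lambda\mathbf C^{-1}\|_F^2\le\frac{T+1}{2\pi}\int_{-\pi}^\pi\frac{d\omega}{|1+\tau(1-e^{\mathrm i\omega})|^a}=O\Big(\frac{T\log(2\tau)}\tau\Big).$$

Choose $\gamma$ so that $T/\tau=N:=\min\{T/8,\ \rho^{-2/(2\nu+1)}\}$. Then $8\le\tau\le T$, so $\gamma\ell\le1/8$ and $N^a=\Theta(N^\nu)$. Theorem 4.5 gives $\tilde O\big(LR^2(N^{-\nu}+\rho^2N^{\nu+1})\big)$, which is the stated bound.

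**Plain server.** For $t\ge1$, the independent vector $z_{t-1}$ enters $x_t$ with coefficient $-\gamma/C_{t-1,t-1}$. Hence $\mathbb E\|x_t-x^\star\|^2\ge\gamma^2\zeta^2$. By (9), the scalar client with $\lambda=\ell/2$ has error $\Omega(LR^2\rho^2y^2)$, where $y=\gamma\ell T$.

Next take the scalar client with $\lambda=\min\{\ell/2,\,1/(2\gamma T)\}$ and $\|x_0-x^\star\|=R$. It has $\|\mathbb Ex_t-x^\star\|\ge R/2$ for all $t\le T$, so its error is $\Omega(LR^2\min\{1,1/y\})$. For every $y$, the larger of the two errors is $\Omega(LR^2\rho^{2/3})$. ∎
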